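# SHARP LIMITS OF STEPSIZE RULES WITHOUT BACKTRACKING FOR THE INERTIAL SUBGRADIENT-EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Petruşel, Qin and Yao treat Lipschitz pseudomonotone variational inequalities by an inertial subgradient-extragradient algorithm whose stepsize adapts without backtracking. We determine how far global Lipschitz continuity can be relaxed by *any* deterministic rule that fixes the stepsize before the second operator evaluation and uses inertial factors in $[0,1/3]$. No such rule converges for all smooth strongly convex functions on the plane.

Suppose next that the Lipschitz constant on the ball of radius $R$ is $O(R^\alpha)$, and that all steps must be at least $cL^{-\beta}$ on $L$-Lipschitz problems, $L\ge1$. For $\alpha\le1$, a new rule converges with the usual value $\beta=1$. For $\alpha>1$, a convergent rule exists if and only if $\beta>1+(\alpha-1)^2/(4\alpha)$. Without constraints, the exact condition is $\beta>1+(\alpha-1)^2/(8\alpha)$. One may instead require that the error be halved in $O(L^\rho)$ iterations on $1$-strongly convex functions with $L$-Lipschitz gradient. For unconstrained problems and $\alpha\ge3+2\sqrt2$, the exact condition is then $\rho>(1+\alpha)^2/(8\alpha)$. The positive results give weak convergence in Hilbert space for sequentially weakly continuous pseudomonotone operators.

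**Key Words and Phrases:** Variational inequalities, pseudomonotonicity, subgradient-extragradient method, adaptive stepsize, local Lipschitz continuity, lower bounds.

**2020 Mathematics Subject Classification:** 47J20, 49J40, 65K15, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space, let $\Omega\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. We write $VI(\Omega,F)$ for the set of points $z\in\Omega$ with
$$\langle Fz,q-z\rangle\ge0\qquad\forall q\in\Omega. \tag{1.1}$$
The problem is *unconstrained* if $\Omega=H$. Optimality conditions, saddle point problems and many equilibrium models have the form (1.1).

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. For $x\in H$ and $y\in C$ it satisfies
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2, \tag{1.2}$$
and the first inequality characterizes $P_Cx$ among the points of $C$. All balls below are centered at the origin.

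**Definition 1.1.** We call $F$

(i) *pseudomonotone on $\Omega$* if, for $p,q\in\Omega$, $\langle Fp,q-p\rangle\ge0$ implies $\langle Fq,q-p\rangle\ge0$;

(ii) *sequentially weakly continuous* if $x_k\rightharpoonup x$ implies $Fx_k\rightharpoonup Fx$;

(iii) *of growth $\alpha\ge0$* if there is $B>0$ such that, for every $R>0$, $F$ is $B(1+R)^\alpha$-Lipschitz on the ball of radius $R$.

Growth $0$ is global Lipschitz continuity. An operator with a Lipschitz derivative has growth $1$, and a polynomial operator of degree $m\ge1$ has growth $m-1$.

Adaptive stepsize rules use only difference quotients of $F$ along the iterates, so one might expect them to need only local Lipschitz continuity. We show that this is false for every deterministic rule that runs the extragradient iteration without rejecting steps. We also find the exact cost of admitting growth $\alpha$.

## 2. Relation to the previous work

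Korpelevich's extragradient method [1] projects twice onto $\Omega$ in each iteration. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Liu, Petruşel, Qin and Yao [3] studied an inertial version for pseudomonotone, sequentially weakly continuous, $L$-Lipschitz operators, with inertial factors smaller than $1/3$.

Their method evaluates $F$ at two points $q_k,u_k$ per iteration. For unknown $L$, their Theorem 3.2 uses
$$\gamma_{k+1}=\min\left\{\gamma_k,\ \frac{\eta\|u_k-q_k\|}{\|Fu_k-Fq_k\|}\right\}, \tag{2.1}$$
with $\gamma_{k+1}=\gamma_k$ when $Fu_k=Fq_k$. This rule also appears in [4, 5]; as there, we take $0<\eta<1$. It never repeats an iteration, and it guarantees
$$\gamma_k\ge\min\{\gamma_1,\eta/L\}\qquad\text{for all }k. \tag{2.2}$$
The operators in Examples 4.1 and 4.3 of [3] are built from exponentials and are not globally Lipschitz. This raises the question of how far the Lipschitz assumption can be weakened if (2.1) is replaced by the best possible rule.

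With backtracking, which goes back to Khobotov [6], local Lipschitz continuity suffices for monotone problems in $\mathbb R^n$. The recent parameter-free extragradient methods of Shen and Kılınç-Karzan [7] avoid backtracking for globally Lipschitz operators and use it for locally Lipschitz ones. Extragradient stepsizes have also been designed under generalized smoothness conditions, such as a bound on the local Lipschitz constant in terms of $\|Fp\|$; see [8, 9].

Some other iterations need no backtracking at all. Examples are adaptive gradient descent for convex functions [10] and Malitsky's golden ratio algorithm [11]. The adaptive reflected method of Ou, Themelis and Latafat [12] converges for monotone locally Lipschitz problems in $\mathbb R^n$ and even has a guarantee of the form (2.2).

We prove that no deterministic choice of stepsizes gives the algorithm of [3] these properties. For polynomial growth, we prove lower bounds for all such rules and construct rules that match them. We know of no earlier result of this kind. In particular, a guarantee of the form (2.2) is compatible with growth $1$ and with no larger power.

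Our lower bounds use the resisting oracle idea of Nemirovski and Yudin [13]. The estimate for iterations with a small enough step, Lemma 3.1 below, is standard and follows [2, 3, 5, 14]. The new part of the convergence proof is the control of the other iterations.

## 3. Algorithm and convergence

By a *problem* we mean an instance of (1.1) such that

- $F$ is pseudomonotone on $\Omega$, sequentially weakly continuous, and Lipschitz on bounded subsets of $H$;
- $VI(\Omega,F)\ne\emptyset$.

We consider the iteration of [3] with its parameters left free.

**Algorithm 3.1.** Given $p_0,p_1\in H$, do the following for $k=1,2,\dots$

1. Choose $\phi_k\in[0,1/3]$, set $q_k=p_k+\phi_k(p_k-p_{k-1})$, and evaluate $Fq_k$.
2. Choose $\gamma_k>0$, set $u_k=P_\Omega(q_k-\gamma_kFq_k)$, and evaluate $Fu_k$.
3. Set $p_{k+1}=P_{S_k}(q_k-\gamma_kFu_k)$, where $S_k=\{p:\langle q_k-\gamma_kFq_k-u_k,p-u_k\rangle\le0\}$.

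*Korpelevich's variant* has $\phi_k=0$, $p_1\in\Omega$, and $P_\Omega$ in place of $P_{S_k}$. For unconstrained problems, $S_k=H$.

**Definition 3.1.** A *rule* makes each choice in Algorithm 3.1 as a deterministic function of $H,\Omega,p_0,p_1$ and all values of $F$ obtained so far.

(i) The rule *solves* a problem if $(p_k)$ converges weakly to a solution for all starting points.

(ii) It has *order* $\beta$ if there is $c>0$ such that $\gamma_k\ge cL^{-\beta}$ for all $k$, all starting points and all $L$-Lipschitz problems with $L\ge1$.

(iii) It has *complexity exponent* $\rho$ if there is $C\ge1$ with the following property. Let $\Omega=H$, $p_0=p_1$ and $F=\nabla f$, where $f$ is $1$-strongly convex with $L$-Lipschitz gradient and minimizer $z$. Then $\|p_k-z\|\le\frac12\|p_1-z\|$ for some $k\le CL^\rho$.

Rule (2.1) has order $1$. Condition (iii) places no restriction on individual steps. For $\alpha\ge1$ put
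$$b_\alpha=\frac{(1+\alpha)^2}{4\alpha}=1+\frac{(\alpha-1)^2}{4\alpha}.$$

**Theorem 3.1.**

(i) *No rule solves all unconstrained problems.*

(ii) *Some rule of order $1$ solves all problems of growth $1$.*

(iii) *Let $\alpha>1$. Some rule of order $\beta$ solves all problems of growth $\alpha$ if and only if $\beta>b_\alpha$.*

(iv) *Let $\alpha>1$. Some rule of order $\beta$ solves all unconstrained problems of growth $\alpha$ if and only if $\beta>(1+b_\alpha)/2$. The same threshold holds for Korpelevich's variant over all feasible sets.*

(v) *Let $\alpha\ge3+2\sqrt2$. Some rule with complexity exponent $\rho$ solves all unconstrained problems of growth $\alpha$ if and only if $\rho>b_\alpha/2$.*

By (iii) and (iv), saving one projection exactly doubles the excess of the critical order over $1$. This section constructs the rules, and Section 4 proves the lower bounds.

Write $[x,y]=\|Fx-Fy\|/\|x-y\|$, with the convention $0/0=0$. Define
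$$\Lambda_1=1,\qquad \Lambda_{k+1}=\max\{\Lambda_k,\ [q_k,u_k],\ [q_1,q_{k+1}],\ [q_k,q_{k+1}]\},$$
and $D_k=\|Fq_1\|+\|q_k-q_1\|$. Both $\Lambda_k$ and $D_k$ are available at Step 2 of iteration $k$ without additional evaluations. The quotient anchored at $q_1$ gives
$$\|Fq_k\|\le\Lambda_kD_k. \tag{3.1}$$
For $\beta,\rho\ge1$ and $0<c\le1/16$, our two rules are
$$\gamma_k=c\Lambda_k^{-\beta} \tag{3.2}$$
and
$$\gamma_k=c\Lambda_k^{-\rho}\max\{1,\|Fq_k\|/D_k\}^{-1/2}. \tag{3.3}$$
On an $L$-Lipschitz problem with $L\ge1$ we have $\Lambda_k\le L$. Hence (3.2) has order $\beta$.

**Theorem 3.2.** *Let $(\phi_k)$ be nondecreasing in $[0,\phi]$, where $\phi<1/3$, and let $\alpha\ge1$. Consider one of the following cases:*

(a) *rule (3.2) is used, and $b=\beta$;*

(b) *rule (3.2) is used, all $q_k$ lie in $\Omega$, and $b=2\beta-1$;*

(c) *rule (3.3) is used, all $q_k$ lie in $\Omega$, and $b=2\rho$.*

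*Suppose that $b>b_\alpha$ or $b=\alpha=1$. Then there is $c_0=c_0(\phi,\alpha,b)>0$ such that, for $c\le c_0$ and every problem of growth $\alpha$, the sequences $(p_k),(q_k),(u_k)$ converge weakly to the same solution. This holds for Algorithm 3.1 and for Korpelevich's variant.*

The condition $q_k\in\Omega$ is automatic for unconstrained problems and for Korpelevich's variant.

We need two lemmas. Since $\phi<1/3$, we can fix $\theta\in(0,1)$ such that, with $\kappa=(1-\theta)/(1+\theta)$,
$$\delta:=\kappa(1-\phi)^2-\phi(1+\phi)>0.$$
Put $\ell_k=[q_k,u_k]$. Call iteration $k$ *good* if $\gamma_k\ell_k\le\theta$, and *bad* otherwise. For $z\in VI(\Omega,F)$ set $\omega(s)=s(1+s)+\kappa s(1-s)$ and
$$\Gamma_k=\|p_k-z\|^2-\phi_k\|p_{k-1}-z\|^2+\omega(\phi_k)\|p_k-p_{k-1}\|^2.$$

**Lemma 3.1.** *Every iteration satisfies*
$$\|p_{k+1}-u_k\|\le\gamma_k\ell_k\|q_k-u_k\|. \tag{3.4}$$
*A good iteration satisfies $\Gamma_{k+1}\le\Gamma_k-\delta\|p_{k+1}-p_k\|^2$. If iterations $m,\dots,k-1$ are good, then*
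$$\|p_k-z\|\le3\max\{\|p_m-z\|,\|p_{m-1}-z\|\}. \tag{3.5}$$

*Proof.* By (1.2), $\Omega\subseteq S_k$ and $u_k=P_{S_k}(q_k-\gamma_kFq_k)$. Nonexpansiveness gives (3.4) in both variants.

Pseudomonotonicity gives $\langle Fu_k,u_k-z\rangle\ge0$. Using (1.2), and then $p_{k+1}\in S_k$, we obtain
$$\begin{aligned}
\|p_{k+1}-z\|^2&\le\|q_k-z\|^2-\|p_{k+1}-q_k\|^2+2\gamma_k\langle Fu_k,u_k-p_{k+1}\rangle\\
&\le\|q_k-z\|^2-\|q_k-u_k\|^2-\|p_{k+1}-u_k\|^2+2\gamma_k\langle Fq_k-Fu_k,p_{k+1}-u_k\rangle\\
&\le\|q_k-z\|^2-(1-\gamma_k^2\ell_k^2)\|q_k-u_k\|^2.
\end{aligned}$$
For a good iteration, (3.4) gives $\|p_{k+1}-q_k\|\le(1+\theta)\|q_k-u_k\|$. Hence
$$\|p_{k+1}-z\|^2\le\|q_k-z\|^2-\kappa\|p_{k+1}-q_k\|^2.$$
Put $v_k=p_k-p_{k-1}$. Expand $\|q_k-z\|^2$ and use
$$\|v_{k+1}-\phi_kv_k\|^2\ge(1-\phi_k)\|v_{k+1}\|^2-\phi_k(1-\phi_k)\|v_k\|^2.$$
The result is
$$\|p_{k+1}-z\|^2\le(1+\phi_k)\|p_k-z\|^2-\phi_k\|p_{k-1}-z\|^2+\omega(\phi_k)\|v_k\|^2-\kappa(1-\phi_k)\|v_{k+1}\|^2. \tag{3.6}$$
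The decrease of $\Gamma_k$ follows, since $\phi_{k+1}\ge\phi_k$ and
$$\kappa(1-\phi_k)-\omega(\phi_{k+1})\ge\kappa(1-\phi)-\omega(\phi)=\delta.$$

Let $X$ be the maximum in (3.5). As $\omega(\phi_m)\le2/3$, we have $\Gamma_m\le4X^2$. Thus $\|p_i-z\|^2\le\frac13\|p_{i-1}-z\|^2+4X^2$ for $m\le i\le k$. Induction gives $\|p_k-z\|^2\le6X^2$. ∎

**Lemma 3.2.** (i) [14] *Let $a_k,e_k\ge0$, $\sum e_k<\infty$ and $0\le\phi_k\le\phi<1$. If $a_{k+1}\le a_k+\phi_k(a_k-a_{k-1})+e_k$ for all large $k$, then $(a_k)$ converges.*

(ii) [15] *Let $\emptyset\ne Z\subseteq H$. If $\|p_k-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $(p_k)$ lie in $Z$, then $(p_k)$ converges weakly to a point of $Z$.*

*Proof of Theorem 3.2.* **Step 1: the effect of one iteration.** Fix a solution $z$ and put
$$R_k=1+\|z\|+\|Fq_1\|+\max_{0\le i\le k}\|p_i-z\|.$$
Then $\|q_k-z\|\le\frac53R_k$ and $D_k\le4R_k$. Both rules satisfy $\gamma_k\le c/\Lambda_k$, so (3.1) gives $\gamma_k\|Fq_k\|\le R_k/4$. Therefore
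$$\|u_k-z\|\le2R_k,\qquad \|u_k-q_k\|\le\operatorname{dist}(q_k,\Omega)+\gamma_k\|Fq_k\|\le2R_k. \tag{3.7}$$
In particular, $1+\|q_k\|$ and $1+\|u_k\|$ are at most $3R_k$, and so
$$\ell_k\le B(3R_k)^\alpha. \tag{3.8}$$

In all three cases,
$$\gamma_k\|u_k-q_k\|\le2c\Lambda_k^{-b}R_k.$$
In case (a) this follows from (3.7). In cases (b) and (c), the left side is at most $\gamma_k^2\|Fq_k\|\le c^2\Lambda_k^{-b}D_k$. Combining this estimate with (3.4) and (3.7), we get
$$R_{k+1}\le(3+2c\ell_k\Lambda_k^{-b})R_k. \tag{3.9}$$

**Step 2: only finitely many iterations are bad.** Suppose that the bad iterations form an infinite sequence $k_1<k_2<\cdots$. Write $X_j=R_{k_j}$ and $Y_j=\ell_{k_j}$. We shall take $c_0\le\theta/30$. Then $Y_j>(\theta/c)\Lambda_{k_j}>1$. For $j\ge2$ we have $\Lambda_{k_j}\ge Y_{j-1}$. Hence (3.5), (3.8) and (3.9) give
$$Y_j\ge\frac\theta cY_{j-1},\qquad X_{j+1}\le(9+6cY_jY_{j-1}^{-b})X_j,\qquad Y_j\le B(3X_j)^\alpha. \tag{3.10}$$

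*Case 1: $b=\alpha=1$.* Take $c_0=\theta/30$. By (3.10),
$$X_{j+1}\le\frac{15c}{\theta}\frac{Y_j}{Y_{j-1}}X_j\le\frac12\frac{Y_j}{Y_{j-1}}X_j.$$
Thus $X_{j+1}/Y_j\to0$. This contradicts $Y_j\le Y_{j+1}\le3BX_{j+1}$.

*Case 2: $b>b_\alpha$.* Here $b>1$. Choose $\varepsilon>0$ with
$$\alpha\varepsilon<1,\qquad(1+\alpha+\alpha\varepsilon)^2<4\alpha b, \tag{3.11}$$
and take $c_0=\theta\,30^{-1/\varepsilon}$. Put $\lambda_j=\log Y_j$. This sequence increases to infinity, and $\varepsilon(\lambda_j-\lambda_{j-1})\ge\log15$. With $s_+=\max\{s,0\}$, (3.10) yields
$$\log X_{j+1}-\log X_j\le\varepsilon(\lambda_j-\lambda_{j-1})+(\lambda_j-b\lambda_{j-1})_+.$$
Summing and using the last inequality in (3.10), we find
$$\lambda_{j+1}\le\alpha\varepsilon\lambda_j+\alpha\sum_{i=2}^j(\lambda_i-b\lambda_{i-1})_++O(1). \tag{3.12}$$
The sum is at most $\lambda_j$. Hence $r=\limsup\lambda_{j+1}/\lambda_j$ lies in $[1,\infty)$.

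Let $r'>r$. The function $x\mapsto(x-b)_+/(x-1)$ is nondecreasing on $(1,\infty)$. Thus, for large $i$,
$$(\lambda_i-b\lambda_{i-1})_+\le\frac{(r'-b)_+}{r'-1}(\lambda_i-\lambda_{i-1}).$$
Insert this in (3.12), divide by $\lambda_j$ and let $j\to\infty$. We obtain
$$r\le\alpha\varepsilon+\alpha\frac{(r'-b)_+}{r'-1}.$$
If $r<b$, choosing $r'<b$ gives $r\le\alpha\varepsilon<1$, which is impossible. If $r\ge b$, letting $r'\downarrow r$ gives
$$r^2-(1+\alpha+\alpha\varepsilon)r+\alpha b\le0,$$
which contradicts (3.11).

**Step 3: weak convergence.** All late iterations are good. By (3.5) and (3.7), the three sequences are bounded. Hence $(\Lambda_k)$ is bounded, and $\inf\gamma_k>0$; for rule (3.3) this also uses (3.1).

Since $(\Gamma_k)$ is bounded below, $\sum\|p_{k+1}-p_k\|^2<\infty$. Thus $q_k-p_k\to0$ and, by (3.4), for large $k$,
$$(1-\theta)\|q_k-u_k\|\le\|p_{k+1}-q_k\|\to0.$$
Inequality (3.6) and Lemma 3.2(i) show that $\|p_k-z\|$ converges for every solution $z$.

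For $y\in\Omega$, (1.2) gives $\langle Fq_k,y-u_k\rangle\ge\gamma_k^{-1}\langle q_k-u_k,y-u_k\rangle$. As $Fq_k-Fu_k\to0$, it follows that
$$\liminf_k\langle Fu_k,y-u_k\rangle\ge0. \tag{3.13}$$

Let $p$ be a weak cluster point, and pass to a subsequence with $u_k\rightharpoonup p\in\Omega$. Suppose that $\langle Fp,y-p\rangle<0$ for some $y\in\Omega$, and put $y_t=p+t(y-p)$. For each small $t>0$, we have $\langle Fy_t,y_t-p\rangle<0$. Hence $\langle Fy_t,y_t-u_k\rangle<0$ for large $k$, and pseudomonotonicity gives $\langle Fu_k,y_t-u_k\rangle<0$. By (3.13), this last quantity tends to zero.

Subtracting its values for two different $t$, we get $\langle Fu_k,y-p\rangle\to0$. Weak continuity now gives $\langle Fp,y-p\rangle=0$, a contradiction. Thus $p$ is a solution, and Lemma 3.2(ii) completes the proof. ∎

Rule (3.3) shortens the step when $\|Fq_k\|$ is large. For convex functions, the large gradient compensates for the shorter step.

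**Proposition 3.1.** *Use (3.3) with $\phi_k=0$ in the setting of Definition 3.1(iii), and let $0<\epsilon<1$. Then $\|p_k-z\|\le\epsilon\|p_1-z\|$ after*
$$O\big(c^{-1}L^\rho(\log^2(2L)+\log(1/\epsilon))\big)$$
*iterations.*

*Proof.* Here $q_k=p_k$. Put $\Delta_k=f(p_k)-f(z)$ and $g_k=\|Fp_k\|$. At most $\log_2L$ iterations have $\Lambda_{k+1}>2\Lambda_k$. At these iterations,
$$\|p_{k+1}-z\|\le(1+\gamma_kL+\gamma_k^2L^2)\|p_k-z\|\le2L^2\|p_k-z\|,$$
so $\Delta_{k+1}\le4L^5\Delta_k$.

At every other iteration, $\gamma_k\Lambda_{k+1}\le1/8$. Hence $\|Fu_k-Fp_k\|\le g_k/8$ and $\|Fp_{k+1}-Fp_k\|\le9g_k/64$. It follows that
$$\langle Fp_{k+1},Fu_k\rangle\ge\tfrac78\left(\tfrac78-\tfrac18-\tfrac9{64}\right)g_k^2\ge\tfrac12g_k^2.$$
By convexity, $\Delta_{k+1}\le\Delta_k-\frac12\gamma_kg_k^2$. Strong convexity gives $\|p_k-z\|\le\min\{g_k,D_k\}$, and therefore
$$\gamma_kg_k^2\ge cL^{-\rho}g_k\min\{g_k,\sqrt{g_kD_k}\}\ge cL^{-\rho}g_k\|p_k-z\|\ge cL^{-\rho}\Delta_k.$$
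Combining the two kinds of iteration, we conclude that
$$\|p_k-z\|^2\le L(8L^5)^{\log_2L}\left(1-\tfrac c2L^{-\rho}\right)^{k-1}\|p_1-z\|^2.\qquad∎$$

## 4. Lower bounds

The lower bounds already hold for smooth strongly convex minimization in dimension two or three.

**Theorem 4.1.** *Fix a rule, and consider one of the following cases:*

(a) *$\Omega$ is a line through $0$ in $H=\mathbb R^3$, $\alpha>1$, and the rule has order $\beta\le b_\alpha$;*

(b) *$\Omega=H=\mathbb R^2$, $\alpha>1$, and the rule has order $\beta$ with $2\beta-1\le b_\alpha$;*

(c) *$\Omega=H=\mathbb R^2$, $\alpha\ge2$, and the rule has complexity exponent $\rho$ with $2\rho\le b_\alpha$;*

(d) *$\Omega=H=\mathbb R^2$, with no assumption on the rule.*

*Then there are starting points $p_0=p_1$ and a $1$-strongly convex $f\in C^\infty(H)$, minimized at $0$, such that $(p_k)$ is unbounded for $F=\nabla f$. In cases (a)–(c), $F$ has growth $\alpha$ with $B=1$.*

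Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. A *wall* with unit normal $n$, offset $a>0$, width $d>0$ and height $h>0$ is the map
$$W(x)=h\,\chi\!\left(\frac{\langle n,x\rangle-a}{d}\right)n.$$
It is the gradient of a smooth convex function, is bounded in norm by $h$, and is $(2h/d)$-Lipschitz. It vanishes where $\langle n,x\rangle\le a$ and equals $hn$ where $\langle n,x\rangle\ge a+d$.

A *test operator* is the identity plus finitely many walls. It is the Lipschitz gradient of a smooth $1$-strongly convex function minimized at $0$, so the guarantees of Definition 3.1 apply to it. Since the rule is deterministic, adding a wall that vanishes at all points evaluated so far does not change the run so far.

Each stage of the construction adds two walls. The first makes the rule evaluate $F$ in an unexplored half-space. The second is placed there after the stepsize has been chosen.

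In the plane, call a run with $p_0=p_1$ *isolated at $k$ with radius $R$* if $R=\|p_k\|>0$ and all $p_i,q_i,u_i$ with $1\le i<k$ have norm at most $R/8$. Associate with it the set
$$Q=\{tp_k+v:\ 1\le t\le3/2,\ \|v\|\le R/8\}.$$
Every $x\in Q$ satisfies $7R/8\le\|x\|\le2R$.

**Lemma 4.1.** *Let $\Omega=H=\mathbb R^2$. Let $F$ be an $L$-Lipschitz test operator whose run is isolated at $k$ with radius $R$. Suppose that $\|Fx\|\le\mu R$ on $Q$, where $0<\mu\le3L$. There is a wall $W$ of height $10\mu R$ such that $\tilde F=F+W$ is $481L$-Lipschitz and its run has the following properties.*

(i) *If $l\ge k$ and $\sum_{k\le i<l}\gamma_i\le1/(300\mu)$, then $p_i,q_i\in Q$ for $k\le i\le l$, and $u_i\in Q$ for $k\le i<l$.*

(ii) *Suppose in addition that $\gamma_i\le\gamma:=\gamma_l$ for $k\le i<l$. Put $\tau=\mu\gamma^2$ and let $M\ge10^6\max\{L,1/\tau\}$. There is an $M$-Lipschitz wall $W'$, vanishing at all points evaluated before $u_l$, such that the run for $\tilde F+W'$ is isolated at $l+1$ with radius $R'\ge M\tau R/2$. This wall has height at most $2R'/\gamma$ and vanishes on the new set $Q'$.*

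*Both walls vanish on the ball of radius $R/4$.*

*Proof.* Let $n,m$ be the two unit vectors at angle $\pi/3$ to $p_k$. Then $\langle n,m\rangle=-1/2$, and both $\langle n,x\rangle$ and $\langle m,x\rangle$ are at least $3R/8$ on $Q$. Give $W$ normal $n$, offset $R/4$ and width $R/8$. It is $160\mu$-Lipschitz and equals $10\mu Rn$ on $Q$. Therefore
$$\|\tilde Fx\|\le11\mu R,\qquad4\mu R\le-\langle m,\tilde Fx\rangle\le6\mu R\qquad(x\in Q). \tag{4.1}$$

(i) The iterates satisfy
$$p_{i+1}-p_i=\phi_i(p_i-p_{i-1})-\gamma_i\tilde Fu_i, \tag{4.2}$$
with $\phi_i\le1/3$. We use induction in the order in which the points are computed. By (4.1) and (4.2), each point in question equals $p_k+t(p_k-p_{k-1})+w$, where $0\le t\le1/2$ and
$$\|w\|\le\tfrac32\cdot11\mu R\sum_{k\le i<l}\gamma_i\le R/16.$$
Either $p_{k-1}=p_k$ or $\|tp_{k-1}\|\le R/16$. In both cases the point lies in $Q$.

(ii) We have $\langle m,p_k-p_{k-1}\rangle\ge0$. By (4.1) and (4.2), $\langle m,p_{i+1}-p_i\rangle\ge0$ for $k\le i<l$. For these $i$,
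$$\langle m,q_{i+1}\rangle\ge\langle m,q_i\rangle+4\mu R\gamma_i,\qquad \langle m,u_i\rangle\le\langle m,q_i\rangle+6\mu R\gamma_i.$$
Put $d=2\mu R\gamma$ and $a=\langle m,q_l\rangle+d\ge3R/8$. Every point $x$ evaluated before $u_l$ then satisfies $\langle m,x\rangle\le a$, whereas $\langle m,u_l\rangle\ge a+d$.

Give $W'$ normal $m$, offset $a$, width $d$ and height $Md/2$. With $T=M\tau R$, the new run has
$$p_{l+1}=-Tm+(q_l-\gamma\tilde Fu_l).$$
Since $\|u_l-q_l\|\le11\gamma\mu R$, both $\|u_l\|$ and $\|q_l-\gamma\tilde Fu_l\|$ are at most
$$R(2+11\gamma\mu+11\cdot481L\tau)\le R(8+5400L\tau)\le T/100.$$
Here we used $2\gamma\mu\le1+\gamma^2\mu^2\le1+3L\tau$. Hence $0.99T\le R'\le1.01T$. All earlier points have norm at most $T/100\le R'/8$, so the run is isolated at $l+1$.

The height of $W'$ is $T/\gamma\le2R'/\gamma$. On $Q'$ we have $\langle m,x\rangle\le-0.99T+1.01T/8<0$, so $W'$ vanishes there. ∎

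Under a constraint, $q_k$ can be far from $\Omega$. Then $u_k$ is far from $q_k$ however small the stepsize is, and this gives a stronger construction.

Let $\Omega$ be a line through $0$ in $\mathbb R^3$. Call a run *oblique at $k$ with radius $R>0$* if

- $q_k=Re+sy$ with unit vectors $e\in\Omega$, $y\in\Omega^\perp$ and $R/2\le s\le2R$;
- $\|p_k\|\le3R$, and all points evaluated before $q_k$ have norm at most $R/10$.

**Lemma 4.2.** *Let $F$ be an $L$-Lipschitz test operator whose run is oblique at $k$ with radius $R$. There is a wall $W$ such that $\tilde F=F+W$ is $301L$-Lipschitz and the following holds. Let $\tau=\gamma_k$ be the step chosen for $\tilde F$, and let $M\ge10^6\max\{L,1/\tau\}$. Then there is an $M$-Lipschitz wall $W'$, vanishing at all points evaluated before $u_k$, such that the run for $\tilde F+W'$ is oblique at $k+1$ with radius $R'\ge M\tau R/13$. Both walls vanish on the ball of radius $R/10$.*

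*Proof.* Give $W$ normal $n=(4y-e)/\sqrt{17}$, offset and width $R/10$, and height $15LR$. It is $300L$-Lipschitz. Since $\langle n,q_k\rangle\ge R/5$ and $\|q_k\|\le3R$,
$$\langle e,\tilde Fq_k\rangle\le3LR-15LR/\sqrt{17}<0.$$
Thus $u_k=Ue$ with $U\ge R$, and $S_k=\{x:\langle\nu,x\rangle\le0\}$ for some $\nu\in\Omega^\perp$.

Complete $y$ to an orthonormal basis $y,y'$ of $\Omega^\perp$. One of the vectors $v=y\pm y'$ satisfies $|\langle v,\nu\rangle|\le\|\nu\|$. For this $v$, the vector $v'=P_{S_k}v$ lies in $\Omega^\perp$, and
$$1\le\|v'\|\le\sqrt2,\qquad P_{S_k}(v-e)=v'-e.$$

Give $W'$ normal $m=(e-v)/\sqrt3$, offset and width $d=U/(2\sqrt3)$, and height $Md/2$. Then $\langle m,q_k\rangle=(R-s)/\sqrt3\le d$ and $\langle m,u_k\rangle=2d$. So $W'$ vanishes at $q_k$ and at the earlier points, while $W'(u_k)=MU(e-v)/12$.

Put $T=M\tau U/12$. The new run has
$$p_{k+1}=P_{S_k}\big(T(v-e)+q_k-\tau\tilde Fu_k\big),\qquad \|q_k-\tau\tilde Fu_k\|\le(3+301L\tau)U\le T/200.$$
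The map $P_{S_k}$ is nonexpansive and positively homogeneous. Hence $\|p_{k+1}-T(v'-e)\|\le T/200$. Also $p_k,q_k,u_k$ have norm at most $3U\le T/200$. Therefore
$$q_{k+1}=(1+\phi_{k+1})\big(T(v'-e)+\xi\big),\qquad\|\xi\|\le T/100.$$
The component of $q_{k+1}$ along $\Omega$ has length $R'\ge0.99T$. Its component in $\Omega^\perp$ has length between $R'/2$ and $2R'$. Finally, $\|p_{k+1}\|\le2T\le3R'$ and $T/200\le R'/10$. ∎

*Proof of Theorem 4.1.* Start with $F_1=\mathrm{Id}$ and $L_1=1$. Choose $p_0=p_1$ so that the run is oblique at $1$ in case (a), or isolated at $1$ in the other cases, with radius $R_1$.

At stage $j$ we apply the appropriate lemma to an $L_j$-Lipschitz test operator $F_j$ with radius $R_j$. This gives $F_{j+1}$ and $R_{j+1}\ge2R_j$. The two new walls vanish on the ball of radius $R_j/10$ and leave the earlier run unchanged. Consequently, $F=\lim F_j$ is a locally finite sum. It is the gradient of a smooth $1$-strongly convex function minimized at $0$, and its run is unbounded. It remains to choose the parameters and check the growth.

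In case (d), take $R_1=1$. At each stage use Lemma 4.1 with $\mu=3L_j$, $l=k$ and any admissible $M$. This proves (d).

In the other cases put $b=b_\alpha$ and $r=(1+\alpha)/2$. Then
$$1<b<r<\alpha,\qquad\alpha b=r^2,\qquad\alpha(r-b)=r(r-1). \tag{4.3}$$
Increasing $\beta$ or $\rho$ only weakens the guarantee, so we may assume equality in its relation to $b$. For a large constant $A$, set
$$R_1=10A,\qquad L_{j+1}=AL_j^r,$$
and use $M=L_{j+1}/2$ at stage $j$. We first show that the parameter $\tau$ of stage $j$ can be taken to satisfy
$$\tau_j\ge K^{-1}L_j^{-b}, \tag{4.4}$$
where $K\ge1$ depends only on the rule and on $\alpha$.

*Case (a).* The order guarantee, applied to $\tilde F$, gives $\tau_j\ge c(301L_j)^{-b}$.

*Case (b).* Take $\mu=3L_j$ and $l=k$. Then $\tau_j\ge3L_jc^2(481L_j)^{-2\beta}$, which has the form (4.4).

*Case (c).* Take $\mu=3$; the required bound on $Q$ is checked below. Put
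$$N_j=C(481L_j)^{b/2},\qquad\sigma_j=1/(900N_j).$$
The run for $\tilde F$ has $\|p_i\|\le R_1/2$ for some $i\le N_j$. All iterates up to the start $k$ of the stage lie in the sets $Q$ constructed so far. They have norm at least $7R_1/8$, so $i>k$.

If $\gamma_k,\dots,\gamma_{i-1}$ were all smaller than $\sigma_j$, Lemma 4.1(i) would give $p_i\in Q$, which is impossible. Let $l\ge k$ be the first index with $\gamma_l\ge\sigma_j$. Then $l<N_j$, the conditions on the steps in Lemma 4.1(ii) hold, and $\tau_j\ge\sigma_j^2$. This gives (4.4) with $K=(900C)^2481^b$. For this $K$ we also have $\sigma_j^{-1}\le KL_j^{b/2}$.

Now choose $A$ so large that
$$A\ge2\cdot10^6K^2,\qquad\big(A/(26K)\big)^\alpha\ge A^r.$$
By (4.4), $M$ is admissible in the lemmas. Moreover, $481L_j+M\le L_{j+1}$, so $F_{j+1}$ is $L_{j+1}$-Lipschitz. Either lemma gives
$$R_{j+1}\ge\frac A{26K}L_j^{r-b}R_j. \tag{4.5}$$

We next check, by induction, that $\mu=3$ is allowed in case (c). This is clear for $j=1$. The second wall of stage $j$ vanishes on the set $Q$ of stage $j+1$. Since $L_i\le L_j^{1/r}$ for $i<j$, the heights of all the other walls add up to at most
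$$\sum_{i\le j}30R_i+\sum_{i<j}\frac{2R_{i+1}}{\sigma_i}\le64KL_j^{b/(2r)}R_j.$$
As $\alpha\ge2$, we have $r-b=b(r-1)/r\ge b/(2r)$. By (4.5), the sum is at most $R_{j+1}$. Hence $\|F_{j+1}x\|\le\|x\|+R_{j+1}\le3R_{j+1}$ on that set, as required.

Finally, (4.3) and (4.5) give
$$\left(\frac{R_{j+1}}{R_j}\right)^\alpha\ge A^rL_j^{r(r-1)}=\frac{L_{j+2}}{L_{j+1}}.$$
Since $L_2=A\le(R_1/10)^\alpha$, it follows that $L_{j+1}\le(R_j/10)^\alpha$ for all $j$. If $R_j/10\le R<R_{j+1}/10$, then $F=F_{j+1}$ on the ball of radius $R$, so $F$ is $R^\alpha$-Lipschitz there. On the ball of radius $R_1/10$, $F$ is the identity. Thus $F$ has growth $\alpha$ with $B=1$. ∎

*Proof of Theorem 3.1.* Part (i) and the necessity statements follow from Theorem 4.1. They cover Korpelevich's variant, because for $\Omega=H$ it is a special case of Algorithm 3.1. Part (ii) and sufficiency in (iii) and (iv) follow from Theorem 3.2(a),(b).

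In (v) we have $b_\alpha\ge2$. Choose $\rho'\in(b_\alpha/2,\rho)$ and use (3.3) with exponent $\rho'$ and $\phi_k=0$. Theorem 3.2(c) gives convergence, and Proposition 3.1 gives complexity exponent $\rho$. ∎

**Remark 4.1.** The lower bounds use the fact that the stepsize in Step 3 is fixed before $Fu_k$ is known. They do not cover methods that shorten or reject this step afterwards, or randomized rules. For $\alpha<3+2\sqrt2$, rule (3.3) with $\rho=1$, $\phi_k=0$ and small $c$ solves all unconstrained problems of growth $\alpha$. It also halves the error in $O(L\log^2(2L))$ iterations in the setting of Definition 3.1(iii). We do not determine the best complexity exponent in that range.

## 5. Applications

**Example 5.1.** Let $g_0,\dots,g_m$ be convex quadratic functions on $\mathbb R^n$. Consider minimizing $g_0$ subject to $g_i\le0$ for $1\le i\le m$, and assume that a Karush–Kuhn–Tucker pair exists. These pairs are the solutions of (1.1) for
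$$\Omega=\mathbb R^n\times\mathbb R_+^m,\qquad F(x,y)=\Big(\nabla g_0(x)+\sum_{i=1}^my_i\nabla g_i(x),\ -g_1(x),\dots,-g_m(x)\Big).$$
This operator is monotone on $\Omega$ and has growth $1$, but in general it is not globally Lipschitz.

Use (3.2) with $\beta=1$ and $c\le\theta/30$, and take the inertial factors as in Theorem 3.2. Then Algorithm 3.1 converges to a Karush–Kuhn–Tucker pair from every starting point. It needs no bound on the multipliers, and each iteration uses two evaluations of $F$ and one projection onto $\Omega$.

**Example 5.2.** Rule (2.1) cannot replace (3.2) in Theorem 3.1(ii). Let $\Omega=H=\mathbb R$ and $Fp=|p|p$, which is monotone and has growth $1$. Take $p_0=p_1\ge4/(\eta\gamma_1)$ and put $x_k=\gamma_kq_k$. If $q_k\ge p_k>0$ and $x_k\ge4/\eta$, then
$$u_k=-(x_k-1)q_k,\qquad q_{k+1}\ge p_{k+1}=\big(1+x_k(x_k-1)^2\big)q_k,\qquad[q_k,u_k]\le x_kq_k.$$
Hence $\gamma_{k+1}\ge\eta/(x_kq_k)$ and $x_{k+1}\ge\eta(x_k-1)^2\ge x_k$. By induction, $p_k\to\infty$.

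**Example 5.3.** The table lists some critical values from Theorem 3.1. A suitable rule exists exactly when the listed value is strictly exceeded.

| Growth $\alpha$ | Order, all feasible sets | Order, unconstrained | Complexity exponent, unconstrained |
|---|---|---|---|
| $2$ | $9/8$ | $17/16$ | see Remark 4.1 |
| $3$ | $4/3$ | $7/6$ | see Remark 4.1 |
| $6$ | $49/24$ | $73/48$ | $49/48$ |
| $9$ | $25/9$ | $17/9$ | $25/18$ |

All three critical values tend to infinity with $\alpha$. Consider the operators whose Lipschitz constant on the ball of radius $R$ is $O(e^R)$, as for the operator in Example 4.1 of [3]. This class contains every operator of polynomial growth. Hence no rule of finite order, and no rule with a finite complexity exponent, solves all unconstrained problems in the class.
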